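# A Short Proof and a Correction of the Error Bound for Deep Principal Support Vector Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep principal support vector machines, introduced by Chen, Liu and Qiu (2025), estimate nonlinear sufficient predictors by variance-penalized classification. Their nonasymptotic error bound was derived through $U$-processes, chaining and localization. We give a short, self-contained proof. A change of variables turns the objective into an ordinary empirical risk, and one symmetrization with a net at one scale finishes the argument. The proof also exposes an error: for the hinge loss, the bound is false as printed. We prove it unchanged for the risk of the fitted score and for the squared estimation error. For the population objective, we prove it unchanged for smooth losses, and in general with one additional term of order $n^{-1/2}$. An exact example shows that this term is necessary. Unbiasedness follows from the same change of variables, and the announced neural network rate remains valid for the hinge loss.

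## 1. Introduction

Sufficient dimension reduction (SDR) replaces a predictor $X\in\mathbb R^p$ by a summary of dimension $d<p$ that retains everything $X$ says about a response $Y$. Linear methods, such as sliced inverse regression (Li, 1991), use linear summaries. Nonlinear methods allow any $\boldsymbol f_0:\mathbb R^p\to\mathbb R^d$ with

$$Y\perp\!\!\!\perp X\mid \boldsymbol f_0(X), \tag{1}$$

and Lee et al. (2013) developed their general theory in terms of $\sigma$-fields.

Several estimators for (1) come from machine learning. Li et al. (2011) obtained sufficient predictors from support vector machines fitted to binarized responses, and Chen et al. (2024) used neural networks. Chen, Liu and Qiu (2025), hereafter CLQ, combined the two. Their main quantitative result, Theorem 4.6, asserts a fast rate for the excess population objective. The only proof we know of is theirs. It uses a Hoeffding decomposition, an inequality for degenerate $U$-processes (Clémençon et al., 2008), a chaining bound (Blanchard et al., 2008), a fixed-point calculation, and a localization theorem based on Talagrand's inequality (Massart, 2007).

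For ordinary empirical risks, lighter routes to fast rates are well known (Lee et al., 1996; Wegkamp, 2003). Closest to ours are the offset and shifted processes of Liang et al. (2015) and Zhivotovskiy & Hanneke (2018). Symmetrization inside an exponential moment appears in Catoni (2004), Lecué & Rigollet (2014) and Kanade et al. (2022), and Li et al. (2026, Lemma 21) combine it with a cover. Our one probabilistic lemma belongs to this family. We prove it in full and claim no novelty for its method. What must be added is a treatment of the sample variance and sample mean, which prevent the objective of CLQ from being an empirical risk.

The contributions are as follows.

1. We prove the error bound under the assumptions of CLQ without $U$-processes, chaining, contraction or localization. Beyond the inequalities of Jensen and Markov, the only outside tool is Hoeffding's inequality for a single sample mean.

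2. We show that the printed statement needs a correction, so that no proof of its literal form exists. We identify the missing term, give a matching lower bound, and give conditions under which it can be dropped.

3. We recover the unbiasedness theorem, and the neural network rate for the hinge loss and for smooth losses.

**Notations:** $P$ and $P_n$ denote population and sample averages. Applied to a data-dependent function, $P$ and $\operatorname{Var}$ act only on a fresh observation. We write $\|\cdot\|$ for the $L_2(P_X)$ norm, $\|\cdot\|_\infty$ for the supremum norm, and $N(\epsilon,\cdot,\cdot)$ for covering numbers. Also $u^+=\max\{u,0\}$ and $T_b(u)=\max\{-b,\min\{u,b\}\}$. As usual, suprema and minimizers are taken to be measurable.

## 2. Preliminaries

### 2.1. Nonlinear SDR

We take $\boldsymbol f_0$ in (1) to generate the central $\sigma$-field, the smallest sufficient sub-$\sigma$-field of $\sigma(X)$. The central class $\mathfrak M_{Y|X}$ consists of the square-integrable functions with a $\sigma(\boldsymbol f_0(X))$-measurable version.

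**Definition 2.1.** A function $f\in L_2(P_X)$ is *unbiased* if $f\in\mathfrak M_{Y|X}$.

### 2.2. Deep neural networks

The depth of a feedforward ReLU network is its number of hidden layers, and its width is the size of the largest one. The following published facts are used only for Corollary 4.7.

**(N1)** (Shen et al., 2020, Theorem 1.1.) Let $f$ be $\beta$-Hölder on $[0,1]^p$ with constant $L_{hld}$, where $0<\beta\le1$, and let $k,D$ be positive integers. Some ReLU network $\phi$ of width at most $3^{p+3}\max\{p\lfloor k^{1/p}\rfloor,k+1\}$ and depth at most $12D+14+2p$ satisfies $|\phi-f|\le19\sqrt p\,L_{hld}(kD)^{-2\beta/p}$ on $[0,1]^p$.

**(N2)** (Bartlett et al., 2019.) A ReLU architecture with $\mathcal S$ parameters and $\mathcal U$ units has pseudodimension $\mathcal O(\mathcal S\mathcal U)$.

**(N3)** (van der Vaart & Wellner, 1996, Theorem 2.6.7.) If $\mathcal F$ is uniformly bounded by $B$ and has pseudodimension at most $v$, where $v\ge1$, then $\log N(\epsilon,\mathcal F,L_2(Q))\le C_Bv\{1+\log(1/\epsilon)\}$ for every probability measure $Q$ and $0<\epsilon\le1$.

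## 3. Motivation and Methodology

### 3.1. The objective as an empirical risk

Let $\widetilde Y\in\{-1,0,1\}$ be a fixed function of $Y$. The value $0$ accommodates the "one versus another" slicing. We observe $n\ge2$ independent copies $Z_i=(X_i,\widetilde Y_i)$ of $(X,\widetilde Y)$. For $\lambda>0$ and a convex loss $\rho\ge0$, the objectives of CLQ are

$$
\begin{aligned}
L(f,t)&=\lambda\operatorname{Var}(f)+\lambda t^2+P\rho\big(-\widetilde Y\{f-Pf-t\}\big),\\
L_n(f,t)&=\lambda\operatorname{Var}_n(f)+\lambda t^2+P_n\rho\big(-\widetilde Y\{f-P_nf-t\}\big),
\end{aligned}
$$

where $\operatorname{Var}_n(f)=\frac n{n-1}P_n(f-P_nf)^2$.

The penalty $\operatorname{Var}(f)+t^2$ is the second moment of the score $f-Pf-t$. This suggests using the score as the variable. Put

$$\ell_g(x,y)=\lambda g(x)^2+\rho(-yg(x)),\qquad R(g)=P\ell_g,\qquad R_n(g)=P_n\ell_g.$$

Expanding the square gives

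$$L(f,t)=R(f-Pf-t),\qquad L_n(f,t)=R_n(f-P_nf-t)+\frac\lambda n\operatorname{Var}_n(f). \tag{2}$$

The intercept $t$ is free, so it absorbs the random centering $P_nf$. Up to $\mathcal O(1/n)$, minimizing $L_n$ over a bounded class therefore means minimizing an i.i.d. average over the nonrandom class of its translates.

### 3.2. The population minimizer

The risk $R$ can be minimized pointwise, as is standard for classification losses (Lin, 2002; Zhang, 2004). For a probability vector $\pi=(\pi_{-1},\pi_0,\pi_1)$, let

$$\varphi_\pi(u)=\lambda u^2+\sum_y\pi_y\rho(-yu).$$

This is $\lambda u^2$ plus a convex function. Hence it has a unique minimizer $\psi(\pi)$, and $\varphi_\pi(u)-\varphi_\pi(\psi(\pi))\ge\lambda\{u-\psi(\pi)\}^2$. The map $\psi$ has closed graph and satisfies $\lambda\psi^2\le\varphi_\pi(0)=\rho(0)$, so it is continuous.

Let $\pi(x)$ be the conditional law of $\widetilde Y$ given $X=x$, and set $g^*(x)=\psi(\pi(x))$. Integration gives

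$$\mathcal E(g):=R(g)-R(g^*)\ge\lambda\|g-g^*\|^2\qquad\text{for all }g\in L_2(P_X). \tag{3}$$

For the hinge loss $\rho(u)=(1+u)^+$, writing $m=\pi_1-\pi_{-1}$, we have

$$\varphi_\pi(u)=\lambda u^2-mu+1+\pi_1(u-1)^++\pi_{-1}(-u-1)^+,\qquad \psi(\pi)=T_1\Big(\frac m{2\lambda}\Big). \tag{4}$$

The formula for $\psi$ holds because $\varphi_\pi$ decreases on $(-\infty,-1]$ and increases on $[1,\infty)$.

## 4. Theoretical Results

Statements in this section are numbered as their counterparts in CLQ. The proofs are in Appendix A.

**Theorem 4.1.** *Suppose that (1) holds, $\rho$ is Lipschitz, and $\mathcal F$ is dense in $L_2(P_X)$. If $(f^*,t^*)$ minimizes $L$ over $\mathcal F\times\mathbb R$, then $f^*-Pf^*-t^*=g^*$ almost surely, and $f^*\in\mathfrak M_{Y|X}$.*

The proof of CLQ also uses the Lipschitz condition, through their Lemma B.1. It is unnecessary when $\mathcal F=L_2(P_X)$.

From now on, $(f^*,t^*)$ minimizes $L$ over $L_2(P_X)\times\mathbb R$, with value $L^*=R(g^*)$. The estimator $(\hat f,\hat t)$ minimizes $L_n$ over $\mathcal F_n\times\mathbb R$.

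**Assumption 4.2.** The function $f^*$ and all members of $\mathcal F_n$ are bounded in absolute value by a constant $B>1$.

**Assumption 4.3.** $X$ takes values in $[0,1]^p$, on which $f^*$ is $\beta$-Hölder with constant $L_{hld}$ and $0<\beta\le1$.

**Assumption 4.4.** The convex loss $\rho$ is $\kappa$-Lipschitz.

**Assumption 4.5.** For a constant $C_0$ and a parameter $V\ge1$, almost surely

$$\log N(\epsilon,\mathcal F_n,L_2(P_n))\le C_0V\{1+\log(1/\epsilon)\},\qquad 0<\epsilon\le1.$$

CLQ also require monotonicity of $\rho$ and an entropy bound under $P_X$. We use neither. Define

$$r_n=\frac{V\log(en/V)+\log(1/\delta)}n,\qquad a_n=\inf_{f\in\mathcal F_n}\|f-f^*\|_\infty.$$

Theorem 4.6 of CLQ asserts that, for $n\ge V$ and with probability at least $1-4\delta$,

$$L(\hat f,\hat t)-L^*=\mathcal O(a_n+r_n). \tag{5}$$

We have written $\log(en/V)$ for their $\log(n/V)$, which vanishes at $n=V$. The two have the same order for $n\ge2V$.

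Our statement involves the fitted score, the approximation error in risk, and one sample mean:

$$\hat g=\hat f-P_n\hat f-\hat t,\qquad A_n=\inf_{\mathcal F_n\times\mathbb R}L-L^*,\qquad \Delta_n=(P_n-P)f^*.$$

**Theorem 4.6.** *Let Assumptions 4.2, 4.4 and 4.5 hold, with $n\ge V$ and $0<\delta<1$. There is a constant $C=C(\lambda,\kappa,B,C_0)$ such that $A_n\le Ca_n$ and, with probability at least $1-2\delta$, all of the following hold.*

*(a) The fitted score satisfies $R(\hat g)-L^*\le3A_n+Cr_n$.*

*(b) The population objective satisfies*

$$L(\hat f,\hat t)-L^*\le C(A_n+r_n+|\Delta_n|),\qquad |\Delta_n|\le B\sqrt{2\log(2/\delta)/n}.$$

*(c) The estimation error satisfies $\operatorname{Var}(\hat f-f^*)+(\hat t-t^*)^2\le C(A_n+r_n)$.*

*(d) If $\rho$ has a Lipschitz derivative, or if $\rho$ is the hinge loss and $\lambda>1/2$, then*

$$L(\hat f,\hat t)-L^*\le C'(A_n+r_n),\qquad A_n\le C'a_n^2.$$

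*In the first case, $C'$ also depends on the Lipschitz constant of $\rho'$.*

Thus (5) holds under the conditions of (d), and for every loss when $a_n+r_n\ge\sqrt{\log(2/\delta)/n}$. By (a), it always holds if $\hat f$ is evaluated with the centering used in training. Section 5 shows that (5) is false in general. Part (c) measures $\hat f-f^*$ modulo constants, as it must, since adding a constant to $f$ changes neither objective.

The correction does not affect the application to networks. Note that $1\le d<p$ forces $p\ge2$.

**Corollary 4.7.** *Let $p\ge2$, fix a positive integer $k$, and put $D=\lfloor n^{p/(2p+4\beta)}\rfloor$. Let $\mathcal F_n$ consist of the ReLU networks of width at most $3^{p+3}\max\{p\lfloor k^{1/p}\rfloor,k+1\}$ and depth at most $12D+14+2p$ that are bounded by $B$ on $[0,1]^p$. Let Assumptions 4.2–4.4 hold, and let $\rho$ be the hinge loss or have a Lipschitz derivative. For each fixed $\lambda>0$, with probability at least $1-2\delta$,*

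$$L(\hat f,\hat t)-L^*+\operatorname{Var}(\hat f-f^*)=\mathcal O\Big(n^{-\frac{2\beta}{p+2\beta}}\{1+\log(1/\delta)\}\log n\Big).$$

## 5. An Exact Example

Let $X$ be uniform on $\{0,1\}^p$ and $Y=\widetilde Y=2X^{(1)}-1$, where $X^{(1)}$ is the first coordinate. Take the hinge loss with $0<\lambda\le1/2$, a range that includes the values recommended by CLQ. By (4), $g^*(X)=\widetilde Y$. We may therefore take $f^*(x)=2x^{(1)}-1$ on $[0,1]^p$ and $t^*=0$. Then $\Delta_n=P_n\widetilde Y$ is an average of independent fair signs.

**Proposition 5.1.** *In this model the following hold.*

*(i) If $\mathcal F_n=\{f^*\}$, then for every sample*

$$L(\hat f,\hat t)-L^*=\tfrac12|\Delta_n|+\lambda\Delta_n^2.$$

*(ii) If $\lambda<1/2$ and $\mathcal F_n$ is any class allowed in Theorem 4.6, then with probability at least $1-\delta$,*

$$L(\hat f,\hat t)-L^*\ge\min\{2\lambda,1-2\lambda\}\,|\Delta_n|-C(A_n+r_n).$$

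In (i), every assumption of CLQ holds with $B=2$, $V=1$ and $a_n=0$. At $\delta=1/10$, the claim (5) would give an excess of $\mathcal O(\log n/n)$ with probability at least $0.6$. But by the central limit theorem, $|\Delta_n|>1/(2\sqrt n)$ with probability tending to $0.617\ldots$. Hence (5) is false. By (ii), when $\lambda<1/2$ it fails in this model for every sequence of classes with $a_n+r_n=o(n^{-1/2})$.

The term is lost in Step 1 of the proof of CLQ. There $\sqrt{\log(1/\delta)/(2n)}$ is bounded by its square, which requires $\delta\le e^{-2n}$.

## 6. Conclusions and Limitations

Written in terms of the score, the method of CLQ is empirical risk minimization with a strongly convex loss. Its error bound then needs only one elementary deviation inequality. The price of exchanging the sample centering for the population centering is the term $|\Delta_n|$, which a kink in the loss can make unavoidable.

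Like the analysis of CLQ, ours concerns exact minimizers for one fixed binarization, and does not cover the final aggregation step. CLQ state their network corollary for all losses in their Assumption 4.4. We establish it for smooth losses and for the hinge loss that defines their deep method, and make no claim for other nonsmooth losses.

## References

Bartlett, P. L., Harvey, N., Liaw, C., and Mehrabian, A. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *Journal of Machine Learning Research*, 20, 2019.

Blanchard, G., Bousquet, O., and Massart, P. Statistical performance of support vector machines. *Annals of Statistics*, 36, 2008.

Catoni, O. Improved Vapnik Cervonenkis bounds. arXiv:math/0410280, 2004.

Chen, Y., Jiao, Y., Qiu, R., and Yu, Z. Deep nonlinear sufficient dimension reduction. *Annals of Statistics*, 52, 2024.

Chen, Y., Liu, J., and Qiu, R. Deep principal support vector machines for nonlinear sufficient dimension reduction. *ICML*, PMLR 267:8574–8593, 2025.

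Clémençon, S., Lugosi, G., and Vayatis, N. Ranking and empirical minimization of U-statistics. *Annals of Statistics*, 36, 2008.

Kanade, V., Rebeschini, P., and Vaškevičius, T. Exponential tail local Rademacher complexity risk bounds without the Bernstein condition. arXiv:2202.11461, 2022.

Kim, Y., Ohn, I., and Kim, D. Fast convergence rates of deep neural networks for classification. *Neural Networks*, 138, 2021.

Lecué, G. and Rigollet, P. Optimal learning with Q-aggregation. *Annals of Statistics*, 42, 2014.

Lee, K.-Y., Li, B., and Chiaromonte, F. A general theory for nonlinear sufficient dimension reduction: Formulation and estimation. *Annals of Statistics*, 41, 2013.

Lee, W. S., Bartlett, P. L., and Williamson, R. C. Efficient agnostic learning of neural networks with bounded fan-in. *IEEE Transactions on Information Theory*, 42, 1996.

Li, B., Artemiou, A., and Li, L. Principal support vector machines for linear and nonlinear sufficient dimension reduction. *Annals of Statistics*, 39, 2011.

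Li, K.-C. Sliced inverse regression for dimension reduction. *Journal of the American Statistical Association*, 86, 1991.

Li, Y., Han, H., and Jun, K.-S. Sign betting for misspecified regression: Variance adaptivity and optimal approximation. arXiv:2610.20903, 2026.

Liang, T., Rakhlin, A., and Sridharan, K. Learning with square loss: Localization through offset Rademacher complexity. *COLT*, 2015.

Lin, Y. Support vector machines and the Bayes rule in classification. *Data Mining and Knowledge Discovery*, 6, 2002.

Massart, P. *Concentration Inequalities and Model Selection* (Saint-Flour lectures, 2003). Springer, 2007.

Shen, Z., Yang, H., and Zhang, S. Deep network approximation characterized by number of neurons. *Communications in Computational Physics*, 28, 2020.

van der Vaart, A. W. and Wellner, J. A. *Weak Convergence and Empirical Processes*. Springer, 1996.

Wegkamp, M. Model selection in nonparametric regression. *Annals of Statistics*, 31, 2003.

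Zhang, T. Statistical behavior and consistency of classification methods based on convex risk minimization. *Annals of Statistics*, 32, 2004.

Zhivotovskiy, N. and Hanneke, S. Localization of VC classes: Beyond local Rademacher complexities. *Theoretical Computer Science*, 742, 2018.

## A. Proofs

**Lemma A.1.** *Let $\mathcal H$ be a class of functions with values in $[-1,1]$ such that $N(\epsilon,\mathcal H,L_1(P_n))\le J$ almost surely. With probability at least $1-\delta$,*

$$(P-P_n)h\le2Ph^2+10\epsilon+\frac{4\log(J^2/\delta)}n\qquad\text{for all }h\in\mathcal H.$$

*Proof.* On $[-1,1]^2$, the function $w(u,v)=v-2v^2-u$ is $5$-Lipschitz in each variable. Put $z=(v-v^2)-(u-u^2)$, so that $z^2\le8(u^2+v^2)$. Since $\cosh x\le e^{x^2/2}$,

$$\tfrac12\big(e^{w(u,v)/4}+e^{w(v,u)/4}\big)=e^{-(u^2+v^2)/4}\cosh(z/4)\le1. \tag{6}$$

Let $Z_1',\dots,Z_n'$ be an independent copy of the sample, and let

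$$S=n\sup_h\{(P-P_n)h-2Ph^2\}=\sup_hE\Big[\sum_iw\big(h(Z_i),h(Z_i')\big)\,\Big|\,Z_1,\dots,Z_n\Big].$$

According to independent fair coins, let $w_i(u,v)$ be either $w(u,v)$ or $w(v,u)$. Swapping $Z_i$ with $Z_i'$ preserves the joint law of the samples, so Jensen's inequality gives

$$Ee^{S/4}\le E\sup_h\prod_ie^{w_i(h(Z_i),h(Z_i'))/4}.$$

Fix both samples. Choose $\epsilon$-nets $U,U'\subset[-1,1]^n$, each of size at most $J$, for the values of $\mathcal H$ on the two samples in the normalized $l_1$ distance. These nets do not depend on the coins. The last supremum is at most

$$e^{10n\epsilon/4}\sum_{u\in U,\,v\in U'}\ \prod_ie^{w_i(u_i,v_i)/4}.$$

By (6), each product has mean at most $1$ over the coins. Hence $Ee^{S/4}\le J^2e^{10n\epsilon/4}$, and Markov's inequality completes the proof. $\square$

**Proof of Theorem 4.1.** The map $(f,t)\mapsto f-Pf-t$ is continuous from $L_2(P_X)\times\mathbb R$ onto $L_2(P_X)$, so the image of $\mathcal F\times\mathbb R$ is dense. Since $\rho$ is Lipschitz, $R$ is continuous on $L_2(P_X)$. Therefore $L(f^*,t^*)=R(g^*)$ by (2), and (3) gives $f^*-Pf^*-t^*=\psi(\pi(X))$ almost surely. By (1), $\pi(X)$ has a $\sigma(\boldsymbol f_0(X))$-measurable version. $\square$

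**Proof of Theorem 4.6.** The constant $C=C(\lambda,\kappa,B,C_0)$ may change from line to line. We use the version $g^*=f^*-c^*$, where $c^*=Pf^*+t^*$. Put $\bar g=\hat f-P\hat f-\hat t$, so that $L(\hat f,\hat t)-L^*=\mathcal E(\bar g)$.

**Step 1: Bounded scores.** For fixed $f$, each of $L(f,t)$ and $L_n(f,t)$ is $\lambda t^2$ plus a $\kappa$-Lipschitz function of $t$. Comparison with $t=0$ shows that the minimizing $t$ satisfies $|t|\le\kappa/\lambda$. Set

$$b=B+\kappa/\lambda,\qquad M=B+b,\qquad K=1+\kappa+2\lambda M,\qquad \mathcal G=\{f-c:f\in\mathcal F_n,\ |c|\le b\}.$$

Then $\hat g,\bar g\in\mathcal G$, $|c^*|\le b$, and $A_n=\inf_{\mathcal G}\mathcal E$. The function $g^*$ and all members of $\mathcal G$ are bounded by $M$. For any $g,g'$ bounded by $M$, we have pointwise

$$|\ell_g-\ell_{g'}|\le K|g-g'|. \tag{7}$$

Taking $g=f-c^*$ and $g'=g^*$ gives $A_n\le Ka_n$.

**Step 2: One deviation bound.** Let $\gamma=\min\{1/(2KM),\lambda/(4K^2)\}$, and let $\mathcal H$ consist of the functions

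$$\pm\gamma(\ell_g-\ell_{g^*}),\qquad\pm\gamma(g-g^*),\qquad g\in\mathcal G.$$

By (7) and (3), each of the four functions $h$ attached to $g$ satisfies

$$|h|\le\gamma K|g-g^*|\le1,\qquad 2Ph^2\le2\gamma^2K^2\|g-g^*\|^2\le\tfrac\gamma2\,\mathcal E(g).$$

Take $\epsilon=V/n$. An $\epsilon$-net of $\mathcal F_n$, clipped to $[-B,B]$, and an $\epsilon$-net of $[-b,b]$ with at most $2b/\epsilon$ points give a $2\epsilon$-net of $\mathcal G$ in $L_1(P_n)$. Since $\gamma K\le1/2$, its four images form an $\epsilon$-net of $\mathcal H$. Thus Lemma A.1 applies with $J=(8b/\epsilon)(e/\epsilon)^{C_0V}$, for which $\log J\le CV\log(en/V)$. Dividing by $\gamma$, we find that with probability at least $1-\delta$, for all $g\in\mathcal G$,

$$\max\big\{|(P-P_n)(\ell_g-\ell_{g^*})|,\ |(P-P_n)(g-g^*)|\big\}\le\tfrac12\mathcal E(g)+Cr_n. \tag{8}$$

We work on this event from now on.

**Step 3: Empirical optimality.** For $g=f-c\in\mathcal G$, the identity (2) and $0\le\operatorname{Var}_n(f)\le2B^2$ give

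$$R_n(\hat g)\le L_n(\hat f,\hat t)\le L_n(f,c-P_nf)\le R_n(g)+2\lambda B^2/n.$$

Subtract $R_n(g^*)$ and apply (8) at both ends. Since $r_n\ge1/n$, we get $\frac12\mathcal E(\hat g)\le\frac32\mathcal E(g)+Cr_n$. Taking the infimum over $g$ proves (a).

**Step 4: Recentering.** We have $\bar g=\hat g+\xi$ with $\xi=(P_n-P)\hat f$. Because $P_n-P$ annihilates constants, (8) and (a) give

$$|\xi-\Delta_n|=|(P_n-P)(\hat g-g^*)|\le C(A_n+r_n). \tag{9}$$

By (7), $\mathcal E(\bar g)\le\mathcal E(\hat g)+K|\xi|$, which proves the first inequality in (b). The second fails with probability at most $\delta$, by Hoeffding's inequality $\Pr(|\Delta_n|>x)\le2e^{-nx^2/(2B^2)}$.

On the intersection of the two events, $\Delta_n^2\le2B^2r_n$. Since $|\xi+\Delta_n|\le4B$,

$$\xi^2\le\Delta_n^2+4B|\xi-\Delta_n|\le C(A_n+r_n).$$

Now (c) follows from (a), because by (3)

$$\operatorname{Var}(\hat f-f^*)+(\hat t-t^*)^2=\|\bar g-g^*\|^2\le2\mathcal E(\hat g)/\lambda+2\xi^2.$$

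For (d), it suffices to find $H$ with $\varphi_\pi(u)-\varphi_\pi(\psi)\le H(u-\psi)^2$ for all $u$ and $\pi$, where $\psi=\psi(\pi)$. This gives $\mathcal E(g)\le H\|g-g^*\|^2$, which we apply to $\bar g$, using (c), and to $f-c^*$.

If $\rho'$ is Lipschitz, such an $H$ exists because $\varphi_\pi'(\psi)=0$. For the hinge loss with $\theta=1-1/(2\lambda)>0$, we have $\psi=m/(2\lambda)$ and $|\psi|\le1-\theta$. The two positive-part terms in (4) then vanish when $|u-\psi|\le\theta$, and their sum never exceeds $|u-\psi|$. So $H=\lambda+1/\theta$ works. $\square$

**Proof of Corollary 4.7.** Put $\tau_n=n^{-2\beta/(p+2\beta)}$. Constants may now also depend on $p,k,\beta,L_{hld}$ and $\rho$. The left side of the claim is bounded by Step 1, so we may assume $n$ is large.

The width is fixed, so $\mathcal F_n$ lies in one architecture with $\mathcal O(D)$ parameters and $\mathcal O(D)$ units. By (N2) and (N3), Assumption 4.5 holds with $V=D^2\le n\tau_n$. Also $n^{-1/2}\le\tau_n$, since $2\beta\le2\le p$. Hence $r_n$ and the bound on $|\Delta_n|$ both have the required order. By parts (b) and (c) of Theorem 4.6, it remains to show that $A_n=\mathcal O(\tau_n)$.

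Apply (N1) with $D-1$ in place of $D$. This gives a network $\phi$ with $\|\phi-f^*\|_\infty\le\alpha\le1/2$ and $\alpha^2=\mathcal O(\tau_n)$. It leaves room for one more hidden layer, which can compute $T_s(u)=(u+s)^+-(u-s)^+-s$. If $\rho'$ is Lipschitz, then $T_B(\phi)\in\mathcal F_n$ gives $a_n\le\alpha$, and part (d) applies.

For the hinge loss we stretch and clip, a device familiar from hinge-loss classification (see Kim et al., 2021). Let

$$g=T_1\Big(\frac{\phi-c^*}{1-\alpha}\Big)\in\mathcal F_n.$$

Almost surely $|g^*|\le1$, so $|g-g^*|\le2\alpha/(1-\alpha)\le4\alpha$. Where $|g^*|=1$, we have $g=g^*$. Where $|g^*|<1$, formula (4) gives $\varphi_\pi(g)-\varphi_\pi(g^*)=\lambda(g-g^*)^2$. Hence $A_n\le\mathcal E(g)\le16\lambda\alpha^2$. $\square$

**Proof of Proposition 5.1.** (i) Since $f^*(X_i)=\widetilde Y_i$ and $P_nf^*=\Delta_n$,

$$L_n(f^*,t)=\lambda\operatorname{Var}_n(f^*)+\lambda t^2+\frac{1+\Delta_n}2(t+\Delta_n)^++\frac{1-\Delta_n}2(-t-\Delta_n)^+.$$

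The subdifferential at $t=-\Delta_n$ is $(\frac12-2\lambda)\Delta_n+[-\frac12,\frac12]$. It contains $0$, because $|\frac12-2\lambda|\le\frac12$ and $|\Delta_n|\le1$. By strict convexity, $\hat t=-\Delta_n$. The claim follows from $L(f^*,t)=\lambda+\lambda t^2+|t|/2$.

(ii) Let $c_\lambda=\min\{2\lambda,1-2\lambda\}$. The convex function $\lambda v^2+(1-v)^+$ has one-sided slopes $2\lambda-1$ and $2\lambda$ at $v=1$. Taking $v=\widetilde Yg(X)$ gives $\mathcal E(g)\ge c_\lambda P|g-g^*|$ for every $g$. Since $\bar g-\hat g=\xi$,

$$c_\lambda|\xi|\le\mathcal E(\bar g)+\mathcal E(\hat g).$$

On the event (8), the claim now follows from (9) and Theorem 4.6(a). $\square$
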